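# An $O(m^{0.172})$-Approximation for Co-Activity Maximization Under Linear Threshold and Weighted Cascade Diffusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Co-activity maximization (CoAM) asks for seed sets of two opposing campaigns, with budgets $k_r\le k_b$, that maximize the expected activity between their followers. Mao, Wu, and Du obtained an approximation ratio of order $k_b$, which can be linear in the size of the network. We give a randomized polynomial-time algorithm with ratio $O(m^{3-2\sqrt2+\epsilon})$, hence $O(m^{0.172})$, on networks with $m$ edges. The bound holds for all budgets and activity strengths, provided that the propagation parameters entering each node sum to at most one in each campaign. This covers every linear threshold instance and the weighted cascade model. Under the Dense versus Random conjecture, the exponent cannot be lowered below $1/6$. The main tool is a family of relay sets, built from reverse random walks, that can stand in for any seed set at polylogarithmic cost. For unrestricted independent cascade parameters on $n$ nodes, the same algorithm has ratio $\min\{4k_r,\,O(n^{1/4+\epsilon}(k_r/k_b)^{1/8})\}$.**

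***Index Terms*—Approximation algorithm, co-activity, densest subgraph, random walk, social network.**

## I. Introduction

One proposed remedy for online polarization is to increase contact between users who have heard different sides of an issue. Mao, Wu, and Du [1] formalized this goal as the CoAM problem. A red and a blue campaign spread independently from seed sets of sizes $k_r\le k_b$. An edge earns its activity strength when one end is reached by red and the other by blue.

We say that an algorithm has *ratio* $R$ if its value is at least the optimum divided by $R$. The main theorem of [1] gives ratio $(1+4\lceil k_b/k_r\rceil)k_r\ge k_r+4k_b$, up to a sampling error. Its authors ask for a guarantee that degrades more slowly as the budgets grow.

With propagation switched off, CoAM becomes a form of Densest $k$-Subgraph (D$k$S), whose best published polynomial-time ratio is $O(n^{1/4+\epsilon})$ [5]. The instances believed to force this exponent have about $n^{3/2}$ edges, whereas social networks are usually sparse. Sparsity is not easy to exploit, however. Through long cascades, a sparse network can make almost every red seed interact with almost every blue seed, and these interactions overlap rather than add.

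In this article we show how to exploit it. Call an instance *normalized* if, in each campaign, the propagation parameters entering every node sum to at most one. Our contributions are as follows.

1) For normalized instances we obtain ratio $O(n^\epsilon k_r^{(1-\kappa)/(1+\kappa)})$, where $\kappa=\log_m k_r$. This is always $O(m^{3-2\sqrt2+\epsilon})$ (Theorem 3). For small $\epsilon$, it is polynomially smaller than $n^{1/4}$ whenever $m\le n^{1.45}$.
2) Under the Dense versus Random conjecture, the exponent $(1-\kappa)/(1+\kappa)$ is optimal for equal budgets and each fixed $\kappa\in(0,1/3]$ (Theorem 1). The best exponent of $m$ for normalized instances then lies between $1/6\approx0.1667$ and $3-2\sqrt2\approx0.1716$.
3) On every instance, normalized or not, the same algorithm has ratio at most $4k_r$ and at most $O(n^{1/4+\epsilon}(k_r/k_b)^{1/8})$. Its guarantee is therefore better than that of [1] for all budgets.

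Section II reviews related work, and Section III defines the problem. Section IV presents the hardness result and the reduction to relay sets. Section V gives the algorithm, and Section VI concludes. Proofs are in the Appendix.

## II. Related Works

Garimella et al. [2] studied seeding two campaigns to balance exposure, and Becker et al. [4] extended their problem to more campaigns. Tu et al. [3] maximize the number of nodes reached by both campaigns, using a submodular lower bound on pairs of seeds. The algorithm of [1] adapts that approach to edges. We know of no later published improvement for CoAM.

Technically, the closest work is the log-density algorithm of Bhaskara et al. [5] for D$k$S. From it we take the hair and backbone steps, the restriction to a core of large minimum degree, and the assembly of a solution from small dense pieces. We adapt these ideas to overlapping coverage, arbitrary weights, and two budgets. Their bound already depends on the maximum degree, so for a graph without propagation a gain from sparsity is to be expected. Our main contribution is to keep this gain when influence propagates. The number $3-2\sqrt2$ also occurs, as an exponent of $n$, for the Smallest $m$-Edge Subgraph problem [6]. We use the Dense versus Random conjecture of [6] as stated in [7]. Under a planted clique hypothesis, D$k$S has no polynomial-time algorithm with ratio $o(k)$ [8].

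Our relay sets are related to approximately stable committees [9]. If each walk is a voter who ranks nodes by first visit, properties (R1) and (R2) below describe such a committee. We also need a bound (R3) on the cost of replacing a seed by relays. Its proof counts records in a random order, an idea familiar from Cohen's least-element lists [10]. Sampling follows the reverse-reachable (RR) set method of Borgs et al. [11].

## III. Problem Definition

### A. Preliminaries

The input has a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, activity strengths $a_{uv}\ge0$ that are not all zero, and budgets $1\le k_r\le k_b\le n$. Write $k=k_r$. Isolated nodes are irrelevant, so we assume that there are none and hence $n\le2m$. We also assume $k<m$, since otherwise every edge can be seeded directly.

For a color $c\in\{r,b\}$, the other color is $\bar c$. For $z\in\mathbb R_{\ge0}^V$, write $z(A)=\sum_{u\in A}z_u$ and $|z|=z(V)$.

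### B. Propagation Models

Each edge has a parameter $q^c_{uv}$ for each color. We use the live-edge descriptions [12] of the two models in [1].

1) In the multicolor independent cascade (MCIC) model, $(u,v)$ is live for $c$ independently with probability $q^c_{uv}$.
2) In the multicolor linear threshold (MCLT) model, each node $v$ independently selects at most one live incoming edge for $c$. It selects $(u,v)$ with probability $q^c_{uv}$.

The two colors are independent. An instance is *normalized* if $\sum_uq^c_{uv}\le1$ for all $v$ and $c$. All MCLT instances are normalized. So are MCIC instances with the weighted cascade parameters $q^c_{uv}=1/\mathrm{indeg}(v)$, which are used in the experiments of [1].

In both models, different nodes choose their live incoming edges independently. Thus a simple path is live with probability equal to the product of its parameters.

### C. Possible-World Semantics

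A *world* specifies the live edges of both colors. Let $I_c(S)$ be the set of nodes reachable from $S$ by edges live for $c$. An edge is *co-active* if one of its ends is in $I_r(S_r)$ and the other is in $I_b(S_b)$.

**Problem 1 (CoAM [1]).** Maximize the expected total strength $f(S_r,S_b)$ of co-active edges over *feasible* pairs, meaning $|S_r|\le k_r$ and $|S_b|\le k_b$. The two sets may intersect.

For each edge $(u,v)$, create two ordered *terms* $(u,v)$ and $(v,u)$, each of weight $a=a_{uv}$. Let $W$ be the total weight of the terms, and put
$$\Phi(S_r,S_b)=\sum_{\text{terms }(s_r,s_b)}a\,\Pr[s_r\in I_r(S_r)]\,\Pr[s_b\in I_b(S_b)].$$
Let $\Phi^*$ be its maximum over feasible pairs. Co-activity of an edge is a union of two events, and the heaviest edge can be seeded directly. Hence
$$f\le\Phi\le2f,\qquad \Phi^*\ge W/(2m).\tag{1}$$

## IV. Theoretical Analysis

We first show which guarantees can be hoped for, and then reduce CoAM to a covering problem with controlled degrees.

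### A. Hardness

The Dense versus Random conjecture [7, Conjecture 1.4] concerns constants $0<\alpha'<\alpha<1$ and sizes $k\le\sqrt N$ with $k^{\alpha'}\gg kN^{\alpha-1}$. It asserts that no polynomial-time algorithm distinguishes, with high probability, the random graph $G(N,N^{\alpha-1})$ from an adversarial $N$-vertex graph whose densest $k$-subgraph has average degree about $k^{\alpha'}$. We take it to include randomized algorithms.

**Theorem 1.** Assume this conjecture, and fix $\kappa\in(0,1/3]$ and $\epsilon>0$. In either model, no polynomial-time algorithm has ratio $k^{(1-\kappa)/(1+\kappa)-\epsilon}$ on normalized instances with $k_r=k_b=k=\Theta(m^\kappa)$, even when $m=O(n)$. In particular, none has ratio $O(m^{1/6-\epsilon})$.

### B. Approximation

**Definition 1 (Double Coverage).** An instance is a finite set $\Omega$ of items. Item $\omega$ has a weight $w_\omega\ge0$ and sets $A^r_\omega,A^b_\omega\subseteq V$. A node set of color $c$ *hits* $\omega$ if it meets $A^c_\omega$. A pair *covers* $\omega$ if both of its sets hit $\omega$. The covered weight is $F(S_r,S_b)$, and its feasible maximum is $\mathrm{opt}(F)$. We also write
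$$V_c=\bigcup_\omega A^c_\omega,\qquad \deg_c(u)=\sum_{\omega:\,u\in A^c_\omega}w_\omega|A^{\bar c}_\omega|.$$

The function $\Phi$ has this form. An item consists of a term and a world, its weight is the term's weight times the world's probability, and $A^c_\omega$ is the RR set of $s_c$ in color $c$. RR sets can be large, and then so are the degrees. We replace them by sets of expected size at most one.

Fix a color of a normalized instance, and drop its superscript.

**Definition 2 (Reverse Walk).** From $v$, the walk moves to $u$ with probability $q_{uv}$ and stops with the remaining probability. It may revisit nodes. Unless stated otherwise, it starts at the end $s_c$ of a term drawn with probability $a/W$.

- $g_C(v)$ is the probability that the walk visits $v$ with no visit to $C$ strictly before its first visit to $v$.
- $h_C(u,i)$ is the probability that the walk started at $u$ visits $i$ with no visit to $C$ up to and including its first visit to $i$.

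Both quantities can be computed in polynomial time by solving linear systems. Let $L=\lceil\log_2(8mn)\rceil$.

**Lemma 1 (Relay Sets).** In expected polynomial time one can find disjoint sets $U_1,\dots,U_L$ such that, with $C_l=U_1\cup\dots\cup U_l$ and $C_0=\emptyset$, every $l$ satisfies:

- (R1) $g_{C_l}(v)\le2^{-l}$ for all $v\notin C_l$;
- (R2) $|U_l|\le5L\,2^l$;
- (R3) $\sum_{u\in U_l}h_{C_{l-1}}(u,i)\le5L$ for all $i\in V$.

In a given world, let $R_l(s)$ be the set of nodes $u\in U_l$ that have a live path to $s$ whose only node in $C_l$ is $u$. Paths of length zero are allowed.

Build relay sets for both colors. Let $F_{l,l'}$ be the instance obtained from $\Phi$ by replacing the two RR sets of each item with $R^r_l(s_r)$ and $R^b_{l'}(s_b)$. These are subsets of the RR sets, so $F_{l,l'}\le\Phi$.

**Lemma 2.** For a normalized instance:

1) In every $F_{l,l'}$, we have $|V_r|\le5L\,2^l$ and $\max_u\deg_r(u)\le2^{1-l}W$.
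2) Some $l,l'$ satisfy $\mathrm{opt}(F_{l,l'})\ge\Phi^*/(200L^4)$.

Thus the number of red candidates times their maximum degree is $O(LW)$, however long the cascades are. The next theorem turns this into an approximation guarantee. For $k\ge2$ and $D\ge1$, define
$$\rho(k,D)=\exp\left(\frac{\ln k\,\ln D}{\ln k+\ln D}\right).$$

**Theorem 2.** Let $k\ge2$, $D\ge1$, and $\lambda>0$. Let $d\ge1$ and $\Lambda\ge n^{1/d}\rho(k,D)$ be integers. Suppose that an explicitly listed double coverage instance has $\mathrm{opt}(F)\ge35\Lambda\lambda$ and satisfies at least one of
$$\text{(a)}\ \ D^2\ge\frac{16n^2}{k_rk_b},\qquad\qquad\text{(b)}\ \ D^2\lambda\ge4|V_r|\max_u\deg_r(u).$$
Then a feasible pair of value at least $\lambda/2$ can be found deterministically in time $n^{O(d)}$ times a polynomial in the input length.

## V. Algorithms

Sections V-A and V-B describe the procedure behind Theorem 2. Section V-C applies it to sampled worlds.

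### A. Probing

For item weights $w'$, the routine Greedy$(c,w',t)$ selects $t$ distinct nodes of color $c$, each time maximizing the newly hit weight. The following fact is standard.

**Lemma 3.** Suppose that Greedy$(c,w',t)$ hits weight $\Gamma$. Then every node of color $c$ hits at most $\Gamma/t$ of the remaining weight. Moreover, $\sum_\omega w'_\omega\min\{1,z(A^c_\omega)\}\le2\Gamma$ whenever $z\ge0$ and $|z|\le t$.

The *size* of a pair is $\max\{|S_r|/k_r,|S_b|/k_b\}$. A nonempty feasible pair is *dense* if its value is at least $\lambda$ times its size. For a vector $z$ of color $c$, put $w^z_\omega=w_\omega\min\{1,z(A^c_\omega)\}$.

The routine Probe$(c,y,\nu)$ takes $\nu\in[1/k,1]$ and a vector $y\ge0$ of color $c$ with $|y|\le\nu k_c$. It proceeds as follows.

1) Run Greedy$(\bar c,w^y,\lceil\nu k_{\bar c}\rceil)$. Let $\Omega^\circ$ be the set of items that it misses.
2) Run Greedy$(c,w\mathbf 1_{\Omega\setminus\Omega^\circ},\lceil\nu k_c\rceil)$. The two greedy sets form a pair.
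3) Set $\Omega_y=\{\omega\in\Omega^\circ:y(A^c_\omega)<1\}$.

**Lemma 4.** If the pair formed by the probe is not dense, then:

1) $w^z(\Omega\setminus\Omega^\circ)\le4\nu\lambda$ for every $z\ge0$ of color $c$ with $|z|\le\nu k_c$.
2) $w^y(\{\omega\in\Omega^\circ:v\in A^{\bar c}_\omega\})\le4\lambda/k_{\bar c}$ for every $v$.
3) If $\nu=1$ and all items of a set $\mathcal C$ are covered by one feasible pair, then $w^y(\mathcal C)\le8\lambda$ and $w(\mathcal C\setminus\Omega_y)\le8\lambda$.

### B. Finding a Dense Pair

Algorithm 1 searches over *states* $(c,x,\mu,\sigma)$. Here $x\in[0,1]^V$ is a fractional set of color $c$. The number $\sigma$ bounds its size, and $\mu$ tracks its intended overlap with an optimal solution.

Let $\tau=4\lambda/k_b$. For the current color $c$, let $M_{\Omega'}(v,u)$ be the weight of the items in $\Omega'$ with $v\in A^{\bar c}_\omega$ and $u\in A^c_\omega$.

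**Algorithm 1** FindDense$(\Omega,\lambda,\Lambda,d)$

Return as soon as any pair formed below is dense. Drop any state whose probe would have illegal arguments.

1. *Trim.* For $c=r$ and then $c=b$, set $y=\mathbf 1_{V_c}/\max\{1,|V_c|/k_c\}$, run Probe$(c,y,1)$, and replace $\Omega$ by $\Omega_y$.
2. *Stars.* For each node $i$, form the pair $(\{i\},T_i)$, where $T_i$ is the greedy set of $\lceil k_b/k\rceil$ blue nodes for the items with $i\in A^r_\omega$.
3. *Start.* Put $D_c=(k_c/\lambda)\max_u\deg_c(u)$, and choose $c_0$ with $D_{c_0}\ge D_{\bar c_0}$. For each node $v$, create the state $(c_0,x,\Lambda^2/k,D_{\bar c_0}/k)$ with $x_u=\min\{1,M_\Omega(v,u)/\tau\}$.
4. For $t=0,\dots,2d$, replace every state $(c,x,\mu,\sigma)$ as follows.
   - *Hair step, if $\mu\ge1$.* Run Probe$(c,y,1)$ with $y=x/\max\{1,\sigma\}$. For each node $v$, create $(c,x',\mu\Lambda/k,\sigma/k)$ with
   $$x'_u=x_u\min\{1,M_{\Omega_y}(v,u)/\tau\}.$$
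   - *Backbone step, if $\mu<1$.* Run Probe$(c,x,\mu)$. Create $(\bar c,x',\mu\Lambda,\sigma D_c)$ with
   $$x'_v=\frac{k_{\bar c}}{4\lambda}\,w^x(\{\omega\in\Omega^\circ:v\in A^{\bar c}_\omega\}).$$

**Lemma 5.** Under the hypotheses of Theorem 2, Algorithm 1 returns a dense pair. This remains true if the bound on the optimum is relaxed to $\mathrm{opt}(F)\ge(35\Lambda-\frac12)\lambda$.

Theorem 2 follows by repeating the search on uncovered items and taking the union of the pairs found.

### C. Sampling

Fix $\epsilon>0$ and a failure probability $\delta$. Set
$$d=\lceil2/\epsilon\rceil,\qquad\lambda_0=\frac{Wk}{m},\qquad\gamma=\frac{2^{-L}}{100nL^4},\qquad\theta=\Theta\big(\gamma^{-2}(n+\log(1/\delta))\big),$$
with a sufficiently large constant in $\theta$.

**Algorithm 2** Relay-CoAM

1. If the instance is normalized, build relay sets for both colors.
2. Draw $\theta$ independent items, each consisting of a term chosen with probability $a/W$ and a random world. Give each item weight $W/\theta$. From this one sample, form the empirical instance $\hat\Phi$ and, in the normalized case, all $\hat F_{l,l'}$.
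3. Form a candidate that seeds the tails of the $k$ heaviest edges red and their heads blue. For each node $i$, form a candidate consisting of $\{i\}$ and the greedy set of $k_b$ blue nodes for $\hat\Phi(\{i\},\cdot)$.
4. If $k\ge2$, do the following for each $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ up to $W$. Run the procedure of Theorem 2 on $\hat\Phi$ with $D^2=16n^2/(k_rk_b)$, and on every $\hat F_{l,l'}$ with $D^2=80Lm/k$. Use an integer $\Lambda$ between $n^{1/d}\rho(k,D)$ and three times that number. Add all returned pairs to the candidates.
5. Return the candidate with the largest value of $\hat\Phi$.

**Theorem 3 (Main Theorem).** For fixed $\epsilon>0$, Relay-CoAM runs in time polynomial in the input length and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a feasible solution of CoAM whose ratio is at most each applicable bound below.

1) For every MCLT instance and every normalized MCIC instance, with $\kappa=\log_mk_r$:
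$$O\big(n^\epsilon\,k_r^{(1-\kappa)/(1+\kappa)}\big)\le O\big(m^{3-2\sqrt2+\epsilon}\big).$$
2) For every MCIC or MCLT instance: $O\big(n^{1/4+\epsilon}(k_r/k_b)^{1/8}\big)$.
3) For every MCIC or MCLT instance: $4k_r$.

The implied constants depend only on $\epsilon$.

## VI. Conclusion

For linear threshold and weighted cascade diffusion, CoAM can be approximated within $O(m^{0.172})$ regardless of the budgets. The result concerns worst-case guarantees. The running time is a polynomial of degree $O(1/\epsilon)$, and we report no experiments. Three questions remain: whether the conditional lower bound $1/6$ can be attained, whether the bound in $m$ extends to MCIC instances that are not normalized, and whether relay sets lead to a practical algorithm.

## Appendix: Proofs

### A. Proof of Theorem 1

We may assume that $\epsilon$ is small. Put $\alpha=(1-\kappa)/(1+\kappa)\ge1/2$, $\alpha'=\alpha-\epsilon/2$, and $k=\lfloor N^{1-\alpha}\rfloor\le\sqrt N$.

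Given an $N$-vertex graph, answer "dense" if it has more than $N^{1+\alpha}$ edges, which happens with vanishing probability in the random case. Otherwise orient the edges arbitrarily and give them strength one. Attach $\lceil N^\alpha\rceil$ pendant nodes to each vertex by edges of strength zero, and set all propagation parameters to zero. This instance is normalized, with $n,m=\Theta(N^{1+\alpha})$ and $k=\Theta(m^\kappa)$. Its objective counts the original edges between $S_r$ and $S_b$.

In the random case, a set of $2k$ vertices spans at most $2k$ edges in expectation. By a Chernoff bound and a union bound, with high probability every such set spans at most $4k\log_2N$ edges.

In the dense case, seeding the densest $k$-subgraph in both colors has value $\Omega(k^{1+\alpha'})$. An algorithm with ratio $k^{\alpha-\epsilon}$ then finds value $\Omega(k^{1+\epsilon/2})$, which distinguishes the two cases. The last claim follows by taking $\kappa=1/3$. ∎

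### B. Proof of Lemma 1

Property (R1) is trivial for $l=0$. To build level $l$, start with $C=C_{l-1}$. Call $v\notin C$ *heavy* if $g_C(v)>2^{-l}$. While heavy nodes exist, insert a uniformly random heavy node into $C$. Let $U_l$ be the set of inserted nodes. Then (R1) holds. As $C$ grows, the set of heavy nodes only shrinks.

Fix a trajectory of the walk. Its *open prefix* is the set of nodes that it visits strictly before reaching the current $C$. The trajectory *pays for* $u$ if $u$ is in its open prefix just before $u$ is inserted. Let $Y$ count its payments so far, and let $H$ count the heavy nodes in its open prefix.

An insertion outside the open prefix leaves $Y$ unchanged and does not increase $H$. Conditioned on falling inside, the inserted node is uniform among the $H$ heavy nodes there. If it is the $j$th of them in order of first visit, the new value of $H+1$ is at most $j$. This has mean $(H+1)/2$, while $Y$ increases by one. So $2^Y(H+1)$ is a supermartingale, and the final count satisfies $\mathbb E[2^Y]\le n+1$.

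Now average over trajectories. By Markov's inequality, with probability at least $1/2$ the insertion sequence satisfies
$$\mathbb E_{\rm walk}[2^Y]\le2n+2\le2^L.\tag{2}$$
Fix such a sequence, and let $P_u$ be the event that the walk pays for $u\in U_l$. Since $u$ was heavy, $\Pr[P_u]>2^{-l}$. Jensen's inequality and (2) give $2^{-l}|U_l|\le\mathbb E[Y]\le L$, which proves (R2).

Property (R3) is trivial for $i\in C_{l-1}$. For other $i$, let $\mathcal A$ be the event that the walk visits $i$ before $C_{l-1}$. By (R1) for level $l-1$, $\Pr[\mathcal A]\le2^{1-l}$.

The event $P_u$ is determined at the first visit to $u$, and it implies that $C_{l-1}$ has not yet been visited. By the strong Markov property,
$$\Pr[P_u\cap\mathcal A]\ge2^{-l}h_{C_{l-1}}(u,i).$$
Sum over $u$, and use $Y\le j+2^{Y-j}$ with $j=l+L\le2L$. By (2),
$$2^{-l}\sum_{u\in U_l}h_{C_{l-1}}(u,i)\le\mathbb E[Y\mathbf 1_{\mathcal A}]\le2L\cdot2^{1-l}+2^{-l}\le5L\,2^{-l}.$$
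This proves (R3). Both (R2) and (R3) can be checked in polynomial time, so we repeat each level until they hold. Each attempt succeeds with probability at least $1/2$. ∎

### C. Proof of Lemma 2

We use the following comparison. The probability that a simple path is live equals the probability that the walk, started at its last node, traces it backward. Union bounds over simple paths are therefore bounded by hitting probabilities of the walk.

*Part 1.* By this comparison, $\Pr[u\in R_l(s)]$ is at most the probability that the walk from $s$ first enters $C_l$ at $u$. Thus $\mathbb E|R_l(s)|\le1$. The colors are independent, so for a red relay $u\in U_l$,
$$\deg_r(u)=\sum_{\rm terms}a\Pr[u\in R^r_l(s_r)]\;\mathbb E|R^b_{l'}(s_b)|\le Wg_{C_{l-1}}(u)\le2^{1-l}W.$$
Other nodes have red degree zero, and (R2) bounds $|V_r|$.

*Part 2.* Fix a color and a seed set $S$. Define $z^l_u=\sum_{i\in S}h_{C_{l-1}}(u,i)$ for $u\in U_l$, and $z^l_u=0$ elsewhere. By (R3), $|z^l|\le5L|S|$. Let $\xi_s$ be the probability that some live path from $S$ to $s$ avoids $C_L$. We claim that
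$$\Pr[s\in I(S)]\le\xi_s+\sum_{l=1}^L\mathbb E\min\{1,z^l(R_l(s))\}.\tag{3}$$

Let $X_l(s)$ be the set of nodes with a live path to $s$ that avoids $C_l$. A backward search from $s$ that does not expand nodes of $C_l$ determines both $X_l(s)$ and $R_l(s)$. It inspects only the incoming edges of nodes in $X_l(s)$. Conditioned on its outcome, the incoming edges of all other nodes keep their original distribution.

The *level* of a path is the least $l$ for which it meets $U_l$, or $\infty$ if there is none. Suppose $s\in I(S)$, and choose a live simple path from $S$ to $s$ of maximum level. Level $\infty$ is accounted for by $\xi_s$.

Suppose the level is $l<\infty$ and the path starts at $i\in S$. The path avoids $C_{l-1}$, so $s\in X_l(s)\cup R_l(s)$. By maximality, $i\notin X_l(s)$. Let $u$ be the first node of the path in $X_l(s)\cup R_l(s)$. If $u$ were in $X_l(s)$, it would have a predecessor on the path, and that predecessor would also lie in this union. Hence $u\in R_l(s)$, and the segment from $i$ to $u$ avoids $X_l(s)\cup C_{l-1}$.

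Such a segment uses no inspected edge. Conditioned on the search, the probability that a live segment of this kind exists for some $i\in S$ and $u\in R_l(s)$ is therefore at most $\min\{1,z^l(R_l(s))\}$. This proves (3).

By the comparison and (R1), the average of $\xi_s$ over the starting distribution of the walk is at most $\sum_{i\in S\setminus C_L}g_{C_L}(i)\le n2^{-L}$.

Apply (3) to both sets of a pair attaining $\Phi^*$, obtaining vectors $z^{r,l}$ and $z^{b,l'}$. If $p,p'\in[0,1]$ satisfy $p\le x+\xi$ and $p'\le x'+\xi'$ with all quantities nonnegative, then $pp'\le xx'+\xi+\xi'$. It follows that
$$\Phi^*\le2nW2^{-L}+\sum_{l,l'}\sum_{\rm terms}a\;\mathbb E\min\{1,z^{r,l}(R^r_l(s_r))\}\;\mathbb E\min\{1,z^{b,l'}(R^b_{l'}(s_b))\}.$$
By (1), the first summand is at most $W/(4m)\le\Phi^*/2$. Hence some pair $l,l'$ contributes at least $\Phi^*/(2L^2)$.

Divide its two vectors by $5L$. They now respect the budgets, and their contribution falls by a factor of at most $25L^2$. Apply Lemma 3 to the items of $F_{l,l'}$, once for each color, to replace the vectors by feasible sets. This loses a further factor of at most four and leaves value at least $\Phi^*/(200L^4)$. ∎

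### D. Proofs of Lemmas 3 and 4

*Lemma 3.* The final marginal gain of any node is at most each of the $t$ greedy gains, and so at most $\Gamma/t$. In the stated sum, the hit items contribute at most $\Gamma$ and the others at most $|z|\Gamma/t$. ∎

*Lemma 4.* Since $\nu k_b\ge\nu k_r\ge1$, the pair has size at most $2\nu$. It is feasible and not dense, so its value is below $2\nu\lambda$. Lemma 3 for the second greedy run gives part 1.

Taking $z=y$ shows that the first run hits $w^y$-weight at most $4\nu\lambda$. Lemma 3 for that run gives part 2.

For part 3, let $(S_r,S_b)$ cover $\mathcal C$. Part 1 with $z=\mathbf 1_{S_c}$ gives $w(\mathcal C\setminus\Omega^\circ)\le4\lambda$. Summing part 2 over $S_{\bar c}$ gives $w^y(\mathcal C\cap\Omega^\circ)\le4\lambda$. Both claims follow, because $w^y\le w$ with equality on $\Omega^\circ\setminus\Omega_y$. ∎

### E. Proof of Lemma 5

A pair that is dense after items have been deleted is also dense in the original instance. Suppose that the algorithm never forms a dense pair.

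*Step 1: Degrees.* By Lemma 4(3), each trim lowers the optimum by at most $8\lambda$. The optimum thus stays at least $(35\Lambda-16.5)\lambda>0$. If $|V_c|\le k_c$ held at a trim, every coverable item would be deleted. So $y=(k_c/|V_c|)\mathbf 1_{V_c}$ at both trims, and Lemma 4(2) gives $D_{\bar c}\le4|V_c|/k_c$, with $V_c$ taken before trimming.

Under (a), multiply these two bounds. Under (b), multiply the bound on $D_b$ by the definition of $D_r$, noting that deleting items does not increase degrees. In either case,
$$D_rD_b\le D^2,\qquad0<D_{\bar c_0}\le D.\tag{4}$$

*Step 2: A core.* Take an optimal pair of the trimmed instance. Assign each covered item $\omega$ to one seed $\phi_c(\omega)\in A^c_\omega$ of each color. The *load* of a seed, or of a red–blue pair of seeds, is the weight assigned to it.

Each star $(\{i\},T_i)$ has size at most $2/k$, and hence value below $2\lambda/k$. Discard every assigned item $\omega$ that is hit by $T_{\phi_r(\omega)}$. This discards weight at most $2\lambda$, so more than $16\Lambda\lambda$ remains. By Lemma 3, each pair of seeds now has load at most $2\lambda/k_b\le\tau$.

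Next, while some seed of color $c$ has load below $8\Lambda\lambda/k_c$, discard it and its items. This discards weight at most $16\Lambda\lambda$. We are left with a nonempty item set $\Omega^*$ and seed sets $Q_r,Q_b$ that cover it. Every seed in $Q_c$ has load at least $8\Lambda\lambda/k_c$, and every pair has load at most $\tau$. In particular, $8\Lambda\lambda/k\le k_b\tau=4\lambda$, so $\Lambda\le k/2$.

For $x\in[0,1]^V$ of color $c$, put $\pi(x)=\sum_{\omega\in\Omega^*}w_\omega x_{\phi_c(\omega)}$. Then
$$w^x(\Omega^*)\ge\pi(x)\ge\frac{8\Lambda\lambda}{k_c}\,x(Q_c).\tag{5}$$
Call a state *good* if $x\in[0,1]^V$, $|x|\le\sigma k_c$, and $\pi(x)\ge16\mu\lambda$. Below we use the identity $\tau k_rk_b=4\lambda k$.

*Step 3: Some initial state is good.* Let $c=c_0$ and $v\in Q_{\bar c}$. Then
$$|x|\le\deg_{\bar c}(v)/\tau\le k_cD_{\bar c}/(4k).$$
The load of the pair $v,u$ is at most $\min\{\tau,M_\Omega(v,u)\}$. Hence $x(Q_c)\ge8\Lambda\lambda/(k_{\bar c}\tau)$, and (5) gives $\pi(x)\ge16\Lambda^2\lambda/k$.

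*Step 4: A good state with $\mu\ge1$ has $\sigma>1$ and a good successor.* If $\sigma\le1$, then $y=x$. Lemma 4(3) and (5) would give $\pi(x)\le8\lambda$, a contradiction. So $\sigma>1$ and $x=\sigma y$.

On $\Omega_y$ we have $w^y_\omega=w_\omega y(A^c_\omega)$. By Lemma 4(2), every choice of $v$ gives
$$|x'|\le\frac\sigma\tau\sum_{\omega\in\Omega_y:\,v\in A^{\bar c}_\omega}w^y_\omega\le\frac{4\sigma\lambda}{\tau k_{\bar c}}=\frac\sigma k\,k_c.$$
Pair loads are at most $\tau$, so the sum of $x'(Q_c)$ over all choices $v\in Q_{\bar c}$ is at least
$$\frac1\tau\sum_{\omega\in\Omega^*\cap\Omega_y}w_\omega x_{\phi_c(\omega)}\ge\frac{16\mu\lambda-8\lambda}{\tau}\ge\frac{8\mu\lambda}\tau.$$
The first inequality uses Lemma 4(3). Some $v$ therefore has $x'(Q_c)\ge8\mu\lambda/(\tau k_{\bar c})$. For this $v$, (5) gives $\pi(x')\ge16(\mu\Lambda/k)\lambda$.

*Step 5: A good state with $1/k\le\mu<1$ and $\sigma\le\mu$ has a good successor.* The probe is legal, and Lemma 4(2) gives $x'\in[0,1]^V$. Also,
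$$|x'|\le\frac{k_{\bar c}}{4\lambda}\sum_ux_u\deg_c(u)\le\sigma D_ck_{\bar c}.$$
By Lemma 4(1) and (5),
$$x'(Q_{\bar c})\ge\frac{k_{\bar c}}{4\lambda}\,w^x(\Omega^*\cap\Omega^\circ)\ge\frac{k_{\bar c}}{4\lambda}(16\mu\lambda-4\mu\lambda)=3\mu k_{\bar c}.$$
Applying (5) again gives $\pi(x')\ge24\mu\Lambda\lambda$, which suffices.

*Step 6: A potential.* Put $K=n^{1/d}$ and $\beta=\ln k/\ln(kD)\in(0,1]$. Then $\rho(k,D)=D^\beta=k^{1-\beta}\le\Lambda/K$.

Let $\tilde\sigma=\sigma D/D_{\bar c_0}$ for states of color $c_0$, and $\tilde\sigma=\sigma$ for the others. By (4), $\tilde\sigma\ge\sigma$. Initially $\tilde\sigma=D/k$. A hair step divides $\tilde\sigma$ by $k$, and by (4) a backbone step multiplies it by at most $D$.

Consider $\Psi=\mu/\tilde\sigma^\beta$. Initially $\Psi=\Lambda^2/\rho(k,D)^2\ge1$. A hair step multiplies it by $\Lambda/k^{1-\beta}\ge K$, and a backbone step multiplies it by at least $\Lambda/D^\beta\ge K$. So $\Psi\ge K^t$ after $t$ steps. Since $1\le\Lambda\le k/2$, the update rules also keep $1/k\le\mu\le\Lambda$.

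Whenever $\mu<1$, the bound $\Psi\ge1$ gives $\sigma\le\tilde\sigma\le\mu^{1/\beta}\le\mu$. Steps 3–5 therefore yield a chain of good states for $t=0,\dots,2d$.

If a state of the chain with $t\ge d$ had $\mu\ge1$, Step 4 would give $\tilde\sigma>1$. Then $n\le\Psi<\mu\le\Lambda<n$, which is impossible. So $\mu<1$ for all $t=d,\dots,2d$, and these are all backbone steps. But then, at $t=2d$, we have $\mu\ge\Lambda^d/k\ge n/k\ge1$. This contradiction proves the lemma. ∎

### F. Proof of Theorem 2

Maintain a union of pairs, initially empty. While its value is below $\lambda/2$, run Algorithm 1 on the items that it does not cover. These items have optimum at least $(35\Lambda-\frac12)\lambda$, and conditions (a) and (b) survive the deletion of items. So Lemma 5 supplies a dense pair. If this pair has size at least $1/2$, return it. Otherwise add it to the union. When the loop ends, return the union.

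The value of the union is always at least $\lambda$ times the sum of the sizes added. That sum is therefore below $1/2$ before each addition and below $1$ after it, so the union stays feasible. Each pair has size at least $1/k_b$, so there are at most $k_b$ rounds. Each round creates $n^{O(d)}$ states.

On inputs that violate the hypotheses, we stop if Algorithm 1 finds no dense pair. The same time bound then holds. ∎

### G. Proof of Theorem 3

Limit each relay level to $\lceil\log_2(4L/\delta)\rceil$ attempts. The construction then fails with probability at most $\delta/2$, and the whole algorithm runs in polynomial time.

Fix the relay sets. There are $4^n$ pairs of node sets and at most $L^2+1$ instances. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the following hold. Every empirical objective value is within $\gamma W$ of its mean, and every empirical degree is within $\gamma nW$ of its mean. Assume that this happens. By (1) and the choice of $\gamma$,
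$$\gamma W\le\frac{\Phi^*}{400n^2L^4},\qquad\gamma W\le\frac{\lambda_0}4,\qquad\gamma nW\le2^{-L}W.\tag{6}$$
Let $Z$ be the value of $\hat\Phi$ at the output.

*Bound 3.* The function $\hat\Phi$ is subadditive in its red argument. So some single red seed, together with $k_b$ blue seeds, attains at least $\mathrm{opt}(\hat\Phi)/k$. The greedy algorithm attains a $(1-1/e)$ fraction of the optimum for maximum coverage [13]. Hence
$$Z\ge(1-1/e)(\Phi^*-\gamma W)/k\ge0.6\,\Phi^*/k.$$
By (6), $\gamma W\le Z/6$. By (1), the output satisfies
$$f\ge(Z-\gamma W)/2\ge5Z/12\ge\Phi^*/(4k).\tag{7}$$
Since $\Phi^*$ is at least the CoAM optimum, bound 3 follows. It implies the other two bounds when $k=1$, so assume $k\ge2$.

*The guarantee of step 4.* The instance $\hat\Phi$ satisfies condition (a). In the normalized case, Lemma 2(1) and (6) show that each $\hat F_{l,l'}$ has
$$4|V_r|\max_u\deg_r(u)\le4\cdot5L2^l\cdot2^{2-l}W=80LW=D^2\lambda_0.$$
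So it satisfies condition (b) for every $\lambda\ge\lambda_0$.

Let $\hat F$ be any of these instances. They share one sample, so $\hat F\le\hat\Phi$. We claim that
$$Z\ge\mathrm{opt}(\hat F)/(140\Lambda).\tag{8}$$
The candidate built from the $k$ heaviest edges has $\Phi\ge\lambda_0/2$, so $Z\ge\lambda_0/4$. This proves (8) if $\mathrm{opt}(\hat F)<35\Lambda\lambda_0$. Otherwise some tested $\lambda$ satisfies $35\Lambda\lambda\le\mathrm{opt}(\hat F)<70\Lambda\lambda$. Theorem 2 then gives $Z\ge\lambda/2$, which again proves (8).

*Bound 2.* Apply (7) and (8) with $\hat F=\hat\Phi$. The ratio is $O(n^{1/d}\rho(k,D))$. By the AM–GM inequality,
$$\rho(k,D)\le(kD)^{1/4}=\big(4n\sqrt{k_r/k_b}\big)^{1/4}.$$

*Bound 1.* By Lemma 2(2) and (6), some $\hat F_{l,l'}$ has optimum at least $\Phi^*/(400L^4)$. By (7) and (8), the ratio is
$$O\big(L^4n^{1/d}\rho(k,\sqrt{80Lm/k})\big).$$
The derivative of $\ln\rho$ with respect to $\ln D$ lies in $[0,1]$, so the factor $\sqrt{80L}$ can be moved outside $\rho$. Furthermore, $L^{9/2}n^{1/d}=O(n^\epsilon)$, and substituting $k=m^\kappa$ gives
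$$\rho\big(k,\sqrt{m/k}\big)=k^{(1-\kappa)/(1+\kappa)}=m^{\kappa(1-\kappa)/(1+\kappa)}.$$
Finally, $n\le2m$ and
$$\frac{\kappa(1-\kappa)}{1+\kappa}=3-(1+\kappa)-\frac2{1+\kappa}\le3-2\sqrt2.\qquad∎$$
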